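# Cheap Fact-Checking of an LLM Can Require a Completion of Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Agarwal and Singla argue that finitely many corrections cannot rid a language model of hallucinations. We determine how many corrections it takes to reduce them. Our fact-checker makes Levenshtein edits to the text of a sampled transformer while that text is being written. Every softmax transformer without positional encodings has a critical hallucination rate $r_*>0$, and going below it takes linearly many edits. With a suitable oracle, reaching it takes only $O(\sqrt{n\log\log n})$ edits in $n$ tokens, and this order is optimal. Without an oracle, any rational target $r\ge r_*$ can be met with $o(n)$ edits, and this is optimal too. We construct a one-layer transformer with $r_*\le1\%$ on which every algorithm that keeps to a computably sublinear budget leaves $99\%$ of the text false. The oracles that remove this obstruction are exactly those that compute a complete consistent extension of Peano arithmetic.

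## 1 Introduction

### 1.1 Background

Banerjee, Agarwal and Singla [1] describe hallucination as a structural feature of large language models (LLMs). They appeal to Gödel's theorem to argue that databases are incomplete. They measure error by Levenshtein distance and argue that finite fact-checking cannot remove it. They also extend their limitations to machines with oracles.

This leaves a quantitative question. Once a text is finished, each edit removes only boundedly many errors. An edit made during generation can do more, because it changes what the model writes next.

*How many edits does a fact-checker need, and what must its database contain?*

We answer both parts with matching bounds. Our proofs do not depend on those of [1].

### 1.2 How the Model Generates Text

A *model* is a decoder-only softmax transformer with a finite vocabulary $\Sigma$, computable real weights, an unbounded context and no positional encoding. It may have any number of layers and heads, residual connections, ReLU feed-forward networks of any depth, and layer normalisation with a positive stabilising constant. It samples at a fixed positive computable temperature and never stops.

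### 1.3 Hallucinations and Fact-Checkers: What We Count

Fix a nonempty list $\mathcal H\subseteq\Sigma^\ell$ of *false phrases*. For a text $T$, let $\operatorname{hal}(T)$ be the number of occurrences of these phrases divided by $|T|$.

Generation starts from a nonempty prompt $T_0$ and proceeds in rounds. In each round the model appends one sampled token. The *fact-checker* may then insert, delete or substitute finitely many tokens anywhere, leaving the text nonempty.

Let $T_n$ be the text after $n$ rounds and $E_n$ the total number of edits so far. The *hallucination rate* is $\limsup_n\operatorname{hal}(T_n)$.

The checker knows the model and $\mathcal H$, so it has no trouble recognising a false phrase. It may toss coins, but it cannot see future samples.

### 1.4 Earlier Approaches

**Computability.** Xu, Jain and Kankanhalli [2] derive hallucination by diagonalisation, and Imamura [3] limits abstention using computable inseparability. Jiang et al. [4] simulate counter machines with greedily decoded softmax transformers. These results give no bounds on edits.

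**Long generations.** The closest work is that of Blumer et al. [5]. They show that an unedited sampled transformer tracks a differential equation, using the stochastic approximation framework of Benaïm [6]. Our Lemma 2 is a version of their averaging argument. Pasten et al. [7] prove that changing a small fraction of a context has a small effect on the output. Lemma 1 is a quantitative relative of their result.

**Control.** Stabilising an unstable orbit by small corrections goes back to Ott, Grebogi and Yorke [8]. Gupta [9] finds the verification effort needed to cross a basin boundary in a scalar model. We study the cost of keeping an arbitrary model on course forever.

**Immortal machines.** Building on Hooper [10], Jeandel [11] constructs a machine that runs forever from some configuration, but from no computable one. We need to exclude computable *approximate* runs as well, because a checker can keep perturbing the computation.

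## 2 Every Model Has a Structural Hallucination Rate

### 2.1 The Cost of Reaching It

Put $\varphi(t)=\sqrt{t\log\log(t+16)}$. We define below a number $r_*>0$ that depends only on the model and $\mathcal H$. For a rational target rate $r$, we prove the following.

| Target | Checker | Sufficient for every model | Necessary |
|---|---|---|---|
| $r<r_*$ | any | — | linearly many edits, for every model (Assertion 1) |
| $r\ge r_*$ | oracle completes arithmetic | $O(\varphi(n))$ (Assertion 2) | order $\varphi(n)$, for some model (Assertion 5) |
| $r\ge r_*$ | any other oracle, or none | $o(n)$ (Assertion 3) | more than any computably sublinear budget, for some model (Assertion 4) |

All bounds hold almost surely and for every prompt. The lower bounds hold for infinitely many $n$.

### 2.2 Some Preliminaries

Norms are $\ell^1$ norms. The letter $C$ denotes deterministic constants that depend only on the model and $\mathcal H$. In almost-sure statements, the constants in $O(\cdot)$ may be random.

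#### 2.2.1 Completions of arithmetic

An oracle has *PA degree* if it computes a complete consistent extension of Peano arithmetic. A *separator* is a set that contains the codes of all provable sentences and of no refutable ones. The following are equivalent [12]:

- $X$ has PA degree;
- $X$ computes a separator;
- $X$ computes a branch of every infinite computable binary tree.

By the Gödel–Rosser theorem, no computable set has PA degree.

A complete computable metric space is *computably compact* if finite $2^{-k}$-nets for it can be computed. Such a space is a computable image of $\{0,1\}^{\mathbb N}$ [13]. The zero set of a computable function on it therefore pulls back to the branches of a computable tree.

#### 2.2.2 Texts as paths

A *path* is a map $u:[0,\infty)\to\mathbb R^\Sigma$ with $u(0)=0$ whose coordinates are nondecreasing and sum to $t$ at time $t$. A text of length $n$ gives a path on $[0,n]$, by linear interpolation of the token counts of its prefixes. Write
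$$u^\lambda(t)=\frac{u(\lambda t)}{\lambda},\qquad d_t(u,v)=\sup_{0<s\le t}\frac{|u(s)-v(s)|}{\sqrt s}.$$
Since $|u(s)-v(s)|\le 2s$,
$$\sup_{s\le t}|u(s)-v(s)|\le\varepsilon t\quad\Longrightarrow\quad d_t(u,v)\le\sqrt{2\varepsilon t}.\tag{1}$$
Paths form a compact space under uniform convergence on bounded intervals.

A transformer layer has the form
$$H_n\mapsto\Phi\Big(H_n,\frac1n\sum_{j\le n}F(H_n,H_j)\Big).$$
Here the smooth map $F$ lists the attention numerators and denominators of all heads, and $\Phi$ performs the remaining operations. To run the model on a path, start with $h_a(t)$ equal to the embedding of the token $a$, and apply each layer as
$$h_a(t)\mapsto\Phi\Big(h_a(t),\frac1t\sum_b\int_0^tF(h_a(t),h_b(s))\,du_b(s)\Big).\tag{2}$$
Let $K^u(t)$ be the stochastic matrix whose row $a$ is the output distribution computed from the final $h_a(t)$. Then $K^{u^\lambda}(t)=K^u(\lambda t)$.

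By induction over the layers, all states lie in compact sets that do not depend on the text or path, and all attention denominators are bounded below. Thus the maps above are Lipschitz on the relevant sets. All entries of $K^u(t)$ are at least some rational $p>0$.

**Lemma 1.**

(a) $|K^u(t)-K^u(s)|\le C\log(t/s)$ for $0<s\le t$.

(b) $|K^u(t)-K^v(t)|\le C\,d_t(u,v)/\sqrt t$.

(c) If the text $y_1\dots y_n$ has path $u$, its next-token distribution is within $C/\sqrt n$ of row $y_n$ of $K^u(n)$.

*Proof.* We prove the same bounds for the hidden states, by induction over the layers.

(a) The average in (2) depends on $t$ through the factor $1/t$, the upper limit and $h_a(t)$. Each contributes $O(1/t)$ to its derivative.

(b) Put $d=d_t(u,v)$. Replacing the states of $u$ by those of $v$ changes the average by at most
$$\frac{Cd}{\sqrt t}+\frac Ct\int_0^t\frac d{\sqrt s}\,ds.$$
By (a) and integration by parts, replacing $du$ by $dv$ then changes it by at most
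$$\frac Ct\Big(d\sqrt t+\int_0^t\frac{d\sqrt s}{s}\,ds\Big).$$
Both quantities are at most $Cd/\sqrt t$.

(c) For $j\ge2$ and $s\in[j-1,j]$, the induction hypothesis and (a) give $|H_j-h_{y_j}(s)|\le C/\sqrt j$. For $j=1$ this follows from boundedness. Now average over $j\le n$. ∎

#### 2.2.3 The structural rate

Let $\nu^u(t)$ be the law of $\ell$ consecutive tokens of the stationary Markov chain with matrix $K^u(t)$. Let $\pi^u(t)$ be its one-token marginal. Define
$$\Pi u(t)=\int_0^t\pi^u(s)\,ds,\qquad Ru(t)=\int_0^t\nu^u(s)(\mathcal H)\,ds.$$
Both operators commute with scaling. Stationary laws are Lipschitz functions of matrices with entries at least $p$, so Lemma 1(b) gives
$$|\Pi u(t)-\Pi v(t)|+|Ru(t)-Rv(t)|\le C\sqrt t\,d_t(u,v).\tag{3}$$
By (1), $\Pi$ and $R$ are continuous with a computable modulus. They can be evaluated on rational polygonal paths by numerical integration, so they are computable.

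Call $u$ *free* if $u=\Pi u$. The **structural hallucination rate** is
$$r_*=\min_{u\text{ free}}\ \sup_{t>0}\frac{Ru(t)}t.$$
Section 3.1 shows that free paths exist. The minimum is then attained, by compactness and lower semicontinuity, and $r_*\ge p^\ell$.

#### 2.2.4 Averaging

A martingale with bounded increments is almost surely $O(\varphi(n))$. This follows from the maximal Azuma inequality and the Borel–Cantelli lemma along $n=2^k$.

**Lemma 2.** Let $(y_j)$ be a token sequence adapted to a filtration $(\mathcal F_j)$, with path $u$. Put $Y_j=y_{j-\ell+1}\dots y_j$. Let $e_j$ be the distance between the conditional law of $y_{j+1}$ and row $y_j$ of $K^u(j)$. For each $f:\Sigma^\ell\to[0,1]$, almost surely and uniformly in $\ell\le m<n$,
$$\Big|\sum_{m\le j<n}f(Y_j)-\int_m^n\nu^u(t)f\,dt\Big|\le C\sum_{m\le j<n}e_j+O(\varphi(n)).$$

*Proof.* A matrix $K$ with entries at least $p$ induces a chain $\hat K$ on $\Sigma^\ell$ whose $\ell$-th power is positive. Let $\nu$ be its stationary law. Then $G=(I-\hat K+\mathbf 1\nu)^{-1}f$ solves $G-\hat KG=f-\nu f$, and $G$ is bounded and Lipschitz in $K$. Write $G_j$ for the solution at $K^u(j)$. Then
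$$f(Y_j)-\nu^u(j)f=\big[G_j(Y_j)-G_j(Y_{j+1})\big]+\big[G_j(Y_{j+1})-\mathbb E(G_j(Y_{j+1})\mid\mathcal F_j)\big]$$
up to an error of at most $Ce_j$. The first bracket telescopes to $O(\log n)$ by Lemma 1(a). The second is a bounded martingale difference. Replacing the sum of $\nu^u(j)f$ by the integral costs another $O(\log n)$. ∎

## 3 The Cost of Fact-Checking: Claims and Proofs

### 3.1 Going Below the Structural Rate Takes Linearly Many Edits

> **Assertion 1.** For each $r<r_*$ there is $\varepsilon>0$ such that, for every checker, almost surely the hallucination rate exceeds $r$ or $\limsup E_n/n>\varepsilon$.

#### 3.1.1 Proof

Let $y_1,y_2,\dots$ be the tokens as sampled, before any editing, and let $u$ be their path. Consider the event that $\limsup E_n/n\le\varepsilon<1/4$ and the rate is at most $r$.

For large $n$, the text $T_n$ is within $2\varepsilon n$ edits of $y_1\dots y_n$. One edit changes the length by at most 1 and each prefix count vector by at most 2. In a round with no edit, $T_n$ ends in $y_n$. In such rounds, Lemma 1 and (1) give $e_n\le C\sqrt\varepsilon+C/\sqrt n$. At most $E_n$ of the first $n$ rounds contain an edit, and each edit changes the number of false phrases by at most $\ell$. Lemma 2 therefore gives, almost surely on our event,
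$$\limsup_{t\to\infty}\frac{|u(t)-\Pi u(t)|}t\le C\sqrt\varepsilon,\qquad\limsup_{t\to\infty}\frac{Ru(t)}t\le r+C\sqrt\varepsilon.\tag{4}$$

If $u$ satisfies (4), any limit point $v$ of $u^\lambda$ as $\lambda\to\infty$ satisfies
$$|v(t)-\Pi v(t)|\le C\sqrt\varepsilon\,t,\qquad Rv(t)\le(r+C\sqrt\varepsilon)t\qquad\text{for all }t.$$
Suppose such paths exist for arbitrarily small $\varepsilon$. A further limit then gives a free path with $Rv(t)\le rt$ for all $t$.

With $r=1$ and no edits, this proves that free paths exist. With $r<r_*$, it shows that for some $\varepsilon>0$ no path satisfies (4). For that $\varepsilon$, our event has probability zero. ∎

### 3.2 A Completion of Arithmetic Makes Fact-Checking Cheap

> **Assertion 2.** Let $r\ge r_*$ be rational and let $X$ have PA degree. Some $X$-computable checker almost surely achieves a rate of at most $r$ with $E_n=O(\varphi(n))$. With an unrestricted oracle, the same holds for $r=r_*$.

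#### 3.2.1 Following a plan

A *plan* is a path all of whose coordinates have slope at least $p$. Free paths are plans, and plans form a computably compact space.

**Lemma 3.** Let $v$ be a plan and put $\Delta(t)=\varphi(t)/\sqrt t+d_t(v,\Pi v)$. There is a checker computable from $v$ for which, almost surely, $E_n=O(\sqrt n\,\Delta(n))$ and $T_n$ contains $Rv(n)+O(\sqrt n\,\Delta(n))$ false phrases.

*Proof.* The checker only ever overwrites the newest token. We may therefore index time by text length and let $u$ be the path of the edited text. Fix a small rational $\gamma>0$. Starting at a length of at least $\max(|T_0|,\ell,1/\gamma)$, alternate two phases.

*Repair.* At time $a$, let $\varrho=|u(a)-v(a)|$. Choose an integer $b$ with
$$\varrho+2|\Sigma|\le p(b-a)\le\varrho+2|\Sigma|+2.$$
Choose an integer vector $N$ with sum $b$ and $|N-v(b)|\le2|\Sigma|$. Since $v$ is a plan, $N\ge u(a)$ in every coordinate. Overwrite the next $b-a$ tokens so that $u(b)=N$. Throughout this phase, $|u-v|\le C(\varrho+1)$.

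*Rest.* Make no edits until time $\lceil(1+\gamma)b\rceil$.

Write $d_t=d_t(u,v)$. During a rest, $e_j\le C/\sqrt j$ by Lemma 1(c). Split $u-v$ as $(u-\Pi u)+(\Pi u-\Pi v)+(\Pi v-v)$ and bound the three increments since time $b$. Lemmas 2 and 1(b) give
$$|u(t)-v(t)|\le C(t-b)\,d_t/\sqrt b+O(\sqrt t\,\Delta(t)).$$
Here $t-b\le2\gamma b$. Combining this with the bound for the following repair, we have at all times after the first repair
$$|u(t)-v(t)|/\sqrt t\le C_1\gamma\,d_t+O(\Delta(t)),$$
where $C_1$ is deterministic and independent of $\gamma$. Take $\gamma\le1/(2C_1)$. Since $d_t$ and $\Delta(t)$ are nondecreasing, taking suprema gives $d_t\le d_t/2+O(\Delta(t))$. Hence $d_t=O(\Delta(t))$.

The repair at time $a$ thus has length $O(\sqrt a\,\Delta(a))$. These times grow at least geometrically, which gives the bound on $E_n$. Lemma 2, with $f$ the indicator of $\mathcal H$, and (3) give the number of false phrases. ∎

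#### 3.2.2 Proof

The free paths with $Rv(t)\le rt$ for all $t$ are the plans at which the computable function
$$\sum_{k\ge1}2^{-k}\max_{t\le k}\big(|v(t)-\Pi v(t)|+(Rv(t)-rt)_+\big)$$
vanishes. Such a path exists because $r\ge r_*$, so $X$ computes one. Apply Lemma 3, in which now $\sqrt n\,\Delta(n)=\varphi(n)$. For $r=r_*$, use a minimising path as the oracle. ∎

### 3.3 An Algorithm Can Manage With Sublinearly Many Edits

> **Assertion 3.** For each rational $r\ge r_*$, some computable checker almost surely achieves a rate of at most $r$ with $E_n=o(n)$.

#### 3.3.1 Computable chains

The next lemma is an effective form of the existence of chain recurrent points (see [6] for that notion).

**Lemma 4.** Let $Z$ be computably compact and let $\operatorname{cost}:Z^2\to[0,\infty)$ be computable. Suppose some infinite sequence has $\operatorname{cost}(z_i,z_{i+1})=0$ for all $i$. Then some computable sequence has $\operatorname{cost}(z_i,z_{i+1})\to0$.

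*Proof.* Let $\Psi(z)$ be the infimum, over cycles $z=z_0,\dots,z_m=z$ with $m\ge1$, of the largest cost of a step. Moving every point of a cycle to a fine net changes all costs by a uniformly small amount. On a finite net the infimum is a finite graph problem. Hence $\Psi$ is continuous and computable. It vanishes at any accumulation point of the given sequence.

The zeros of $\Psi$ correspond to the branches of an infinite computable binary tree. The leftmost nodes of its levels converge to its leftmost branch. This gives a computable sequence $y_i$ that converges to a zero of $\Psi$.

For each $i$, compute a cycle through $y_i$ whose steps cost at most $\Psi(y_i)+1/i$. Replace its last point by $y_{i+1}$, and concatenate. The costs tend to zero by uniform continuity. ∎

#### 3.3.2 Proof

Let $Z$ be the space of plans restricted to $[0,1]$, with the supremum norm $\|\cdot\|$. Put
$$\operatorname{cost}(y,z)=\|z^{1/2}-y\|+\|z-\Pi z\|+\max_{t\le1}(Rz(t)-rt)_+,$$
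where superscripts denote scaling as in Section 2.2.2. The rescalings of a minimising free path by $1,2,4,\dots$ form a sequence of cost zero. Let $(z_i)$ be the computable sequence given by Lemma 4.

Define a computable plan by $v=z_0$ on $[0,1]$ and
$$v(t)=v(2^{i-1})+2^i\big(z_i(t/2^i)-z_i(1/2)\big)\qquad\text{for }2^{i-1}\le t\le2^i.$$
The errors $\epsilon_i=\|v^{2^i}-z_i\|$ satisfy $\epsilon_i\le\frac12\big(\epsilon_{i-1}+\operatorname{cost}(z_{i-1},z_i)\big)$, so they tend to zero. By uniform continuity of $\Pi$ and $R$ on $Z$, we get $|v(t)-\Pi v(t)|=o(t)$ and $Rv(t)\le rt+o(t)$. Thus $\Delta(n)=o(\sqrt n)$, and Lemma 3 applies. ∎

### 3.4 Without a Completion, No Computably Sublinear Budget Suffices

> **Assertion 4.** For every $\delta>0$ there is a one-layer, one-head model, with $\ell=1$ and $r_*\le\delta$, that has the following property. Let $X$ be an oracle not of PA degree. Let $\eta(n)$ be an $X$-computable nonincreasing rational sequence with limit zero. For every $X$-computable checker, almost surely
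> $$E_n>n\eta(n)\ \text{ infinitely often},\qquad\text{or}\qquad\liminf_n\operatorname{hal}(T_n)\ge1-\delta.$$

For example, budgets of $n/\log\log n$ or $n/\log^*n$ are useless to an algorithm on this model.

The proof has three ingredients. We make the model hallucinate unless its state stays in a prescribed region. We build a map whose approximate orbits reveal a separator. Finally, we make the model iterate this map within that region.

#### 3.4.1 Hallucinations can be made to snowball

The name of this effect comes from Zhang et al. [14]. Call a function *piecewise linear* if it is built from rational affine maps by composition, maxima and minima. ReLU networks compute such functions exactly. Let
$$g(m)=\sum_{j=1}^Jv_j\tanh b_j(m)\qquad(m\in\mathbb R^d),\tag{5}$$
with computable vectors $v_j$ and piecewise linear functions $b_j$.

Take tokens $(\sigma,\iota)\in\{\pm1\}^J\times\{0,1\}$, and declare those with $\iota=1$ false. Give each token the *value* $\sum_j\sigma_jv_j$. Let $S_n$ be the total value of $T_n$, and put $m_n=S_n/|T_n|$.

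**Lemma 5.** Let $\Gamma\subset U\subseteq\mathbb R^d$, with $\Gamma$ compact and $U$ open. Suppose that
$$S'(t)=g(S(t)/t)\tag{6}$$
has a solution on $(0,\infty)$ with $S(t)/t\in\Gamma$ throughout. For every $\delta>0$ there is a one-layer, one-head model such that:

(a) the token sampled after $T_n$ has expected value $g(m_n)$;

(b) $r_*\le\delta$;

(c) for every checker, almost surely, if $E_n=o(n)$ and $m_n\notin U$ infinitely often, then $\liminf\operatorname{hal}(T_n)\ge1-\delta$.

*Proof.* A head with zero query and key weights computes the mean value $m$ and the false fraction $\operatorname{hal}$. At temperature 1, give the token $(\sigma,\iota)$ the logit $\sum_j\sigma_jb_j(m)+\iota b_0$. The coordinates of the sampled token are then independent, and (a) holds.

Choose a piecewise linear $\chi\ge0$ that vanishes on $\Gamma$ and is at least 2 outside $U$. One token or edit moves $m$ by at most a constant divided by the text length. So there is a rational $\gamma\in(0,1]$, depending only on $\chi$ and the $v_j$, with the following property. If $E_n=o(n)$, $n$ is large and $m_n\notin U$, then $\chi(m_j)\ge1$ for $n\le j\le(1+\gamma)n$.

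Set
$$b_0=\Lambda\Big(2\min\big\{1,\ \chi(m)+(8\operatorname{hal}/\gamma-1)_+\big\}-1\Big),$$
with an integer $\Lambda$ so large that $\delta'=1/(1+e^\Lambda)\le\min(\delta,\gamma/8)$.

For (b), take the given solution $S$. Let $u'(t)$ be the product law in which $\sigma_j$ has mean $\tanh b_j(S(t)/t)$ and $\iota$ has mean $\delta'$. The total value of $u(t)$ is $S(t)$, and its false fraction is $\delta'$. Hence $b_0=-\Lambda$ along $u$, so $u$ is free and $Ru(t)=\delta't$.

For (c), take a large $n$ with $m_n\notin U$. Then $b_0=\Lambda$ up to round $(1+\gamma)n$. For as long as $b_0$ remains $\Lambda$, the martingale law of large numbers gives at least $(1-\delta')(j-n)-o(j)$ false tokens in $T_j$, even after editing. For $j\ge(1+\gamma)n$ this is a fraction greater than $\gamma/4$, which keeps $b_0=\Lambda$. By induction, $b_0=\Lambda$ forever. ∎

#### 3.4.2 Approximate orbits can reveal a separator

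**Lemma 6.** There are disjoint closed rational boxes $B_1,\dots,B_I\subset\mathbb R^k$, with union $D$, and a map $f:D\to\mathbb R^k$ given by an invertible rational affine map on each box, such that:

(a) some forward orbit of $f$ stays in a compact subset of the interior of $D$;

(b) if $z_j\in D$ and $|z_{j+1}-f(z_j)|\le\eta_j$ for all $j$, where $\eta_j\downarrow0$, then the sequences $(z_j)$ and $(\eta_j)$ together compute a separator.

The recursion in the proof follows the idea of [10, 11]. The use of balanced words is borrowed from Kari [15], and the encoding of stacks from Moore [16].

*Proof.* Let $P$ be the set of numbers $\sum_{i\in A}2\cdot3^{-i}$, where $A\subseteq\{1,2,\dots\}$ is a separator. It lies in the middle-thirds Cantor set. Enumerating proofs gives a computable decreasing sequence of sets $P_s$ with intersection $P$, each a finite union of closed rational intervals.

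**The verifier.** Fix a machine with several work stacks that receives one input bit per step. In stage $s=1,2,\dots$ it records $s$ consecutive input bits. It then ignores its input while it tests whether their mean is within $1/s$ of $P_s$, and it rejects if not. Each step changes the height of each work stack by at most one and leaves its bottom marker $\bot$ intact. The verifier's control state is kept on top of a separate state stack.

**The machine.** Add two stacks, Left and Right, over $\{0,1,\#\}$, a stack of return addresses, and real registers $\theta$ and $y$. All stacks are infinite words. The register $\theta$ never changes. Moving a bit $\omega$ from Right to Left adds $\theta-\omega$ to $y$. Moving it from Left to Right subtracts $\theta-\omega$.

For $\{Y,Z\}=\{\text{Left},\text{Right}\}$, the procedure $\operatorname{Scan}(Y,Z)$ is as follows.

1. Push $\#$ on $Z$, $\bot$ on each work stack, and the verifier's initial state on the state stack.
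2. While the top of $Y$ is a bit: call $\operatorname{Scan}(Z,Y)$; move the top bit of $Y$ to $Z$; run one step of the verifier on that bit.
3. While the top of $Z$ is a bit: move it to $Y$; pop each work stack whose top is not $\bot$; call $\operatorname{Scan}(Z,Y)$.
4. Pop $Z$, each work stack and the state stack once. Return.

The machine *crashes* if the verifier rejects, if $y$ or $\theta$ lies outside $[-1,2]$, or if an instruction cannot be applied. It also crashes if the top of the caller's stack $Y$ is $\#$ just after a call returns. The *argument* of a call is the maximal block of bits on top of its first stack.

A call with a finite argument of length $m$ makes calls only with shorter arguments. By induction on $m$, unless a verifier rejects or a register leaves its range, it runs a fresh verifier on its argument for $m$ steps and returns with all stacks and $y$ restored. With the same proviso, a call with an infinite argument runs a fresh verifier forever.

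**Every infinite run makes calls with arbitrarily long or infinite arguments.** Consider a run that never crashes, from any configuration. Suppose all calls made during it have arguments shorter than $M$. Each of them returns and restores the stacks. What remains is the execution of the activations inherited from the initial configuration.

Each inherited activation also returns. Loop 2 ends, because each pass lengthens the argument of the next call. Loop 3 ends, because after its first move the block on $Z$ is an argument, hence finite, and this block shrinks. The stack of return addresses is infinite, so there are infinitely many such returns.

Let $a_i$ be the length of the block on top of $Y$ when the $i$-th inherited activation returns. The next one resumes with $a_i$ bits on top of its $Z$ and at least one on top of its $Y$. It ends with both blocks on its $Y$, so $a_{i+1}\ge a_i+1$. If $a_i\ge1$, its loop 3 makes a call with an argument of length at least $a_i-1$. Hence $a_i\le M$ for all $i$, a contradiction.

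**Every infinite run has $\theta\in P$.** Since $y\in[-1,2]$, any $s$ consecutive bits given to a fresh verifier have a mean within $3/s$ of $\theta$. The verifier finishes stage $s$ within a time that depends only on $s$, and some call runs it for that long. So $\theta$ is within $4/s$ of $P_s$ for every $s$, which gives $\theta\in P$.

**An infinite run exists.** Take $\theta\in P$ and $y=0$. Fill Right with the bits $\omega_i=\lfloor i\theta\rfloor-\lfloor(i-1)\theta\rfloor$, and start $\operatorname{Scan}(\text{Right},\text{Left})$. When $i$ of these bits are on Left, $y=i\theta-\lfloor i\theta\rfloor\in[0,1)$. Every argument is a factor of $\omega$ or the reversal of one. Any $s$ consecutive bits of it have a mean within $1/s$ of $\theta$, so no verifier rejects.

**The map.** Treat the finite control as one more stack, and number all symbols $1,\dots,K$. Put $\psi_a(z)=(z+2a-1)/(2K+1)$. Encode the stack $a_1a_2\dots$ by $\lim_n\psi_{a_1}\circ\dots\circ\psi_{a_n}(0)$. Replacing the top symbol $a$ by a word $w_1\dots w_m$ is then the invertible affine map $\psi_{w_1}\circ\dots\circ\psi_{w_m}\circ\psi_a^{-1}$.

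For each combination of top symbols that does not crash, take the product of the corresponding intervals $\psi_a[0,1]$ with the square $[-1,2]^2$ for $(\theta,y)$. These are the boxes, and $f$ is one machine step. Stack codes lie in $[\frac1{2K+1},\frac{2K}{2K+1}]$, so the run above proves (a).

An arbitrary coordinate in $[0,1]$ decodes to a maximal finite or infinite word. An orbit that stays in $D$ never empties such a word, so padding the finite words turns it into an infinite run. Hence every infinite orbit in $D$ has $\theta\in P$.

**Proof of (b).** Fix $i$. Let $Q_i$ be the union of the closed middle thirds of the gaps removed in the first $i$ stages of the Cantor construction. For some $N$, there is no sequence $z'_0,\dots,z'_N\in D$ with $\theta(z'_0)\in Q_i$ and all $|z'_{j+1}-f(z'_j)|\le1/N$. Otherwise compactness would give an infinite orbit with $\theta\in Q_i$. Such an $N$ can be found by linear programming.

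Find $j$ with $\eta_j<\min(1/N,3^{-i-1})$. From index $j$ on, the $\theta$-coordinate avoids $Q_i$, and its steps are too short to cross an interval of $Q_i$. It therefore stays in one component of $\mathbb R\setminus Q_i$, which can be read from $z_j$.

Fix an accumulation point of $(z_j)$. Its orbit is infinite, so its $\theta$-coordinate lies in $P$. The component just found determines the first $i$ digits of this number. ∎

#### 3.4.3 A softmax can carry out affine maps exactly

The drift (5) is nonlinear, and a fixed approximation error would destroy Lemma 6. We get exact linear maps by integrating over time.

Let $\beta(s)=\max\{0,\min\{s-\frac12,1-s\}\}$ and $\kappa=\int_1^2\tanh\beta(1/s)\,ds$. A *pulse* is a term
$$\kappa^{-1}v\,\tanh\min\{\beta(L(m)),\,G(m)\}$$
of (5). Here $L$ is a rational linear form with $L(v)=0$, and $G\ge0$ is a piecewise linear *gate*. The gate is *open* where $G\ge1$ and *closed* where $G=0$. Given two disjoint compact sets, some gate is open near the first and closed near the second.

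Suppose a pulse acts alone in (6), with its gate open. Then $L(S)$ is constant, and if it is positive the pulse is active for $L(S)<t<2L(S)$. Since
$$\int_{L(S)}^{2L(S)}\tanh\beta(L(S)/t)\,dt=\kappa L(S),$$
its total effect is exactly $S\mapsto S+L(S)v$.

**Lemma 7.** Let $f$ be as in Lemma 6, and write $S=(q,x,h,w)\in\mathbb R^2\times\mathbb R^k\times\mathbb R\times\mathbb R$. There are a drift (5), an integer $\mu\ge4^{I+4}$, a rational linear form $c=c(q)$ with $c(1,0)=1$, and $\varepsilon>0$, with the following property. Every solution of (6) with $S(1)$ in
$$\Omega=\{|c-1|<\varepsilon,\ |q_2|<\varepsilon,\ x/c\in\operatorname{int}D,\ |h/c|<1,\ |w/c|<1\}$$
is constant on $[5\mu/8,3\mu]$. If $x/c\in B_i$ at time 1, then between times 1 and $\mu$
$$c\mapsto\mu c,\qquad q_2\mapsto q_2/\mu,\qquad x/c\mapsto f(x/c),\qquad h/c\mapsto(h/c+4i)/\mu,\tag{7}$$
and $w$ is multiplied by a constant depending on $i$. Moreover, if $q(1)=(1,0)$, then $q(t)/t\ne(1,0)$ for $1<t<\mu$.

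*Proof.* We use $J$ pulses and put $\mu=4^{J+1}$. Pulse $j$ will act when its form $L_j(S)$ is close to $4^j$.

**The clock.** The last three pulses move $q$ through
$$P_0=(1,0),\quad P_1=(0,1),\quad P_2=(-1,-1),\quad P_3=(\mu,0).$$
If pulse $j$ is to take $P_i$ to $P_{i+1}$, its form depends only on $q$ and equals $4^j$ at both points. Its vector is $4^{-j}(P_{i+1}-P_i)$. The product of these three shears has determinant 1 and sends $P_0$ to $\mu P_0$. It therefore divides $q_2$ by $\mu$, and it multiplies some rational form $c$ with $c(P_0)=1$ by $\mu$.

Start from $q(1)=P_0$ and run the three pulses in turn. The *reference curve* $q(t)/t$, for $1\le t\le\mu$, is a simple closed curve. Indeed, its angle increases strictly during the pulses and makes one full turn. Its radius decreases strictly between them. Its first and last stretches have radii at most 1 and at least 1 respectively.

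Give every pulse $j$ a timing gate that depends only on $q/t$. This gate is open near the arc $4^j\le t\le2\cdot4^j$ of the reference curve. It is closed near the part of the curve with $t$ outside the *slot* $(\frac34 4^j,\frac52 4^j)$. The slots are disjoint.

**Arithmetic.** The earlier pulses leave $q$ fixed. Let $e$ be the unit vector of a coordinate outside $q$. To add $\alpha c$ to this coordinate, use $L_j=4^jc$ and $v=\alpha4^{-j}e$. To add $\alpha$ times a different coordinate $\xi$, use
$$L_j=4^j(c+\varepsilon\xi),\qquad v=\alpha\varepsilon^{-1}4^{-j}e,$$
and let the next pulse add $-\alpha c/\varepsilon$.

**The program.** Write $f(z)=A_iz+a_i$ on $B_i$.

1. For each $i$: if $x/c\in B_i$, add $4ic$ to $h$.
2. For each $i$: if $|h/c-4i|\le1$, apply $\operatorname{diag}(\mu A_i,1/\det(\mu A_i))$ to $(x,w)$, and then add $\mu ca_i$ to $x$.

The matrices in step 2 have determinant 1. By Gaussian elimination, each is a product of elementary shears whose number is bounded in terms of $k$. Padding with zero pulses, we can therefore fix $J\ge I+3$ before the matrices are known.

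Neither step changes the coordinates that it tests. In each step, the conditions for different $i$ define disjoint compact sets in the tested coordinates of $m=S/t$, once we restrict to $1/(2\mu)\le c(m)\le2$. Gates can therefore enforce them. The full gate of a pulse is the minimum of its condition gate and its timing gate.

**Verification.** No gate depends on $\varepsilon$. For $S(1)\in\Omega$, form a candidate trajectory by running the intended pulses one after another. A coordinate $\xi$ is read only after the previous shear is complete, so it is bounded independently of $\varepsilon$. Hence, uniformly as $\varepsilon\to0$, the intended pulses have $L_j/4^j\to1$, and $q(t)/t$ tends to the reference curve.

Take a small rational $\varepsilon$. Each intended pulse then runs within its slot with its gate open. Every pulse is closed outside its slot, and every unintended pulse is also closed within its slot. So the candidate solves (6), and it is the only solution because $g$ is Lipschitz. The last slot ends at $5\mu/8$. By scaling, all timing gates then stay closed until $3\mu$. ∎

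#### 3.4.4 Proof

**The model.** Start with $q=(1,0)$, $h=w=0$, and $x$ on the orbit from Lemma 6(a). By (7), the iterates of $S(1)\mapsto S(\mu)/\mu$ stay in a compact subset of $\Omega$. Their set $\Gamma_0$ of accumulation points is compact and is mapped onto itself. Put
$$\Gamma=\{S(t)/t:\ S(1)\in\Gamma_0,\ 1\le t\le\mu\}.$$
A two-sided orbit in $\Gamma_0$ gives a solution on $(0,\infty)$ with $S(t)/t\in\Gamma$.

The points of $\Gamma$ with $q=(1,0)$ are exactly those of $\Gamma_0$. So for a small $\varepsilon'\le1/4$, the set $V=\{|c-1|<\varepsilon',\,|q_2|<\varepsilon'\}$ satisfies $\Gamma\cap\overline V\subset\Omega$. Choose a bounded open neighbourhood $U$ of $\Gamma$ so small that:

(i) $\overline U\cap\overline V\subset\Omega$;

(ii) every solution with $S(1)\in\overline U$ has $S(t)/t\in V$ for some $t\in[1,\mu]$.

By compactness, both properties persist on a neighbourhood of $\overline U$, and (ii) holds with a uniform margin. Apply Lemma 5 to $g$, $\Gamma$ and $U$. The resulting model has $r_*\le\delta$.

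**Assumption.** Suppose that, with positive probability, $E_n\le n\eta(n)$ for all large $n$ and $\liminf\operatorname{hal}(T_n)<1-\delta$. By Lemma 5(c), almost surely on this event, $m_n\in U$ for all large $n$. We may enlarge $\eta$ so that $\eta(n)\ge n^{-1/3}$.

**Reduction.** We have $m_n-S_n/n=O(\eta(n))$. By Lemma 5(a) and the martingale bound,
$$S_j-S_n=\sum_{n\le i<j}g(S_i/i)+O(n\eta(n))\qquad(n\le j\le2\mu n).$$
By Grönwall's inequality, throughout this range $S_j$ is within $O(n\eta(n))$ of the solution of (6) that starts from $S_n$ at time $n$. By (ii), there are therefore arbitrarily large $n$ with $S_n/n\in V$.

For such an $n$, property (i) gives $S_n/n\in\Omega$. Let $n'$ be an integer within 1 of $\mu c(S_n)$. Then $n'\in[5\mu n/8,2\mu n]$, where the solution is constant. By (7),
$$c(S_{n'})/n'=1+o(1),\qquad|q_2(S_{n'})|/n'\le2\varepsilon'/\mu^2+o(1).$$
Hence $S_{n'}/n'\in V$ again, provided $n$ was large enough.

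Iterating gives times $n_0<n_1<\cdots$. The points $z_j=x(S_{n_j})/c(S_{n_j})$ lie in $D$, and (7) gives
$$|z_{j+1}-f(z_j)|\le M\eta(n_j)$$
for some integer $M$. Given $n_0$ and $M$, these points and bounds are computable from $X$ and the texts $(T_n)$. By Lemma 6(b), $X$ and the texts compute a separator.

**Contradiction.** We remove the randomness by the majority argument of Jockusch and Soare [17]. The texts can almost surely be computed from $X$ and a sequence of fair coins. There are only countably many programs, so one program with oracle $X$ outputs a separator with positive probability. By the Lebesgue density theorem, fixing finitely many coins raises this probability above $2/3$.

For each sentence, enumerate the computations of this program until one of the answers 0 and 1 has accumulated probability greater than $1/3$. This always happens. An answer forbidden to separators has probability less than $1/3$, so it is never chosen. Thus $X$ computes a separator and has PA degree, contrary to hypothesis. ∎

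## 4 Illustration

It remains to show that no oracle improves on the order in Assertion 2. Four tokens suffice for this.

### 4.1 The Model

Apply Lemma 5 with $g(m)=\tanh2m$, $\Gamma=\{0\}$ and $U=(-\frac12,\frac12)$. A token consists of a sign and a truth flag. The signs follow the two-token example of [5].

### 4.2 The Expected Response

A mostly truthful response keeps the two signs in balance. The corresponding free path is computable, so by Lemma 3 an algorithm achieves a rate of at most $\delta$ with $O(\varphi(n))$ edits. The balance is unstable, and it is classical that unedited processes do not converge to such points [18].

### 4.3 Observation

> **Assertion 5.** For this model and every checker, almost surely $\limsup E_n/\varphi(n)>1/100$ or $\liminf\operatorname{hal}(T_n)\ge1-\delta$.

### 4.4 Reasoning

Let $\mathcal E$ be the event that $\limsup E_n/\varphi(n)\le1/100$ and $|m_n|<1/2$ for all large $n$. By Lemma 5(c), it suffices to show that $\mathcal E$ has probability zero.

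Generate the sign in round $n+1$ by comparing a fresh uniform variable with $(1+\tanh2m_n)/2$. Comparing the same variable with $1/2$ gives a fair sign $\zeta_{n+1}$. Let $\mathcal F_n$ contain all the information from the first $n$ rounds. Put
$$W_n=\sum_{j\le n}\zeta_j,\qquad A_n=\sum_{j<n}\tanh2m_j.$$
Then $|S_n-A_n-W_n-M_n|\le2E_n+|T_0|$, where $M$ is a martingale with bounded increments. The increment $M_{n+1}-M_n$ has conditional variance at most $4|m_n|$.

#### 4.4.1 The imbalance must stay small

Work on $\mathcal E$. There, $S_n=A_n+O(\varphi(n))$ and $|T_n|=n+O(\varphi(n))$.

Suppose $A_n\ge n^{3/5}$ for some large $n$. Then $m_n=(1+o(1))A_n/n$. Since $\tanh2m\ge1.5m$ on $[0,\frac12]$, we get
$$A_{n+1}\ge(1+1.4/n)A_n\ge(n+1)^{3/5}.$$
By induction $A_n$ grows superlinearly, which is impossible. The negative case is symmetric. Hence $m_n=O(n^{-2/5})$.

The martingale $\sum_n(M_{n+1}-M_n)/\sqrt n$ therefore has summable conditional variances on $\mathcal E$, and so converges there. Kronecker's lemma gives $M_n=o(\sqrt n)$. Also $\tanh2m_n=2S_n/n+O(n^{-4/5})$. Thus
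$$A_{n+1}=\Big(1+\frac2n\Big)A_n+\frac2n(W_n+B_n),\qquad\limsup\frac{|B_n|}{\varphi(n)}\le\frac1{50}.$$

#### 4.4.2 The checker would have to foresee the noise

Put $a_n=n(n+1)$ and $w_{nj}=a_n(1/a_j-1/a_{j+1})$. Divide the recurrence by $a_{n+1}$ and sum. Since $A_n/a_n\to0$,
$$A_n+\sum_{j\ge n}w_{nj}(W_j+B_j)=0.$$
For fixed $L\ge1$, we have $\sum_{j\ge Ln}w_{nj}\varphi(j)\sim\frac43L^{-3/2}\varphi(n)$. Define
$$Z_n=A_n+\sum_{n\le j<100n}w_{nj}W_j.$$
The law of the iterated logarithm for $W$ gives, almost surely on $\mathcal E$,
$$\limsup\frac{|Z_n|}{\varphi(n)}\le\frac43\Big(\frac1{50}+\frac{\sqrt2}{1000}\Big)<\frac1{10}.\tag{8}$$

#### 4.4.3 The noise cannot be foreseen

On the whole probability space, $Z_n$ is the sum of an $\mathcal F_n$-measurable variable and
$$\sum_{n<i<100n}\Big(\frac{a_n}{a_i}-\frac{a_n}{a_{100n}}\Big)\zeta_i.$$
This sum is symmetric and independent of $\mathcal F_n$. Its coefficients lie in $[0,1]$ and are at least $1/5$ for $i\le2n$, so its variance is at least $n/25$. By the Berry–Esseen theorem, for large $n$,
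$$\Pr\big(|Z_n|\ge\varphi(n)/10\mid\mathcal F_n\big)\ge\Pr\Big(\mathcal N(0,1)\ge\tfrac12\sqrt{\log\log(n+16)}\Big)-O(n^{-1/2})\ge\frac1{\log n}.$$
Along $n=100^k$ these bounds have a divergent sum, and $Z_n$ is $\mathcal F_{100n}$-measurable. By Lévy's conditional Borel–Cantelli lemma, almost surely $|Z_n|\ge\varphi(n)/10$ infinitely often. Together with (8), this gives $\Pr(\mathcal E)=0$. ∎

## 5 Concluding Remarks

### 5.1 Which Oracles Help

Assertions 2 and 4 show that the following are equivalent for an oracle $X$.

1. For every model and every rational $r\ge r_*$, some $X$-computable checker almost surely achieves rate at most $r$ and eventually keeps to a budget $n\eta(n)$, for an $X$-computable $\eta\downarrow0$.
2. The same can always be done with $O(\sqrt{n\log\log n})$ edits.
3. $X$ computes a complete consistent extension of Peano arithmetic.

The extension need not be true, and by the low basis theorem [17] it need not solve the halting problem. The oracle argument of [1] concerns machines that reason about equally powerful machines. Here only the checker has the oracle.

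### 5.2 The Verdict

For the models considered here, the claim that finite fact-checking cannot eliminate hallucinations strengthens to a linear lower bound for every target below $r_*$. At $r_*$ and above, the strongest possible bound against all checkers has order $\sqrt{n\log\log n}$. Against algorithms, the bound can exceed every computably sublinear function, but for rational targets it cannot be linear.

These are asymptotic, worst-case statements in exact arithmetic. The model of Assertion 4 is built by hand and has a very large vocabulary. We make no claim that trained models behave like it.

### 5.3 Future Work

- Both examples have zero query and key weights, so they remain valid with rotary positional encodings. We have not proved Assertions 1–3 for general rotary models.
- The best constant in Assertion 5 remains open.
- It would be useful to have conditions on trained models that guarantee a computable optimal free path. By Lemma 3, such models can be checked cheaply without an oracle.
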